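# Sample–memory tradeoff for tomography of low-rank quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haah, Harrow, Ji, Wu and Yu proved that $\tilde\Theta(dr/\delta)$ copies are necessary and sufficient to learn a rank-$r$ state in dimension $d$ to infidelity $\delta$, when all copies may be measured together. We extend this theorem to every size of quantum memory. If the copies arrive one at a time and $m$ qubits can be kept between arrivals, the sample complexity is
$$\tilde\Theta\left(\frac{dr}{\delta}\Big(1+\frac{r}{\sqrt{m+1}}\Big)\right).$$
The lower bound allows arbitrary adaptivity and a memory that stays coherent throughout the experiment, and its hard instances obey the rank constraint exactly. In particular, the optimal $O(dr/\delta)$ copies can be reached with $\tilde O(r^2)$ qubits and, up to logarithmic factors, with no fewer.

| Measurements | Sufficient | Necessary |
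|---|---|---|
| Unrestricted | $O(dr/\delta)$ [1, 4] | $\Omega(dr/\delta)$ [1, 3] |
| One copy at a time, adaptive | $\tilde O(dr^2/\delta)$ [6, 7] | $\Omega(dr^2/\delta)$ [10] |
| **$m$ qubits of memory (this paper)** | $\tilde O\big(\frac{dr}{\delta}(1+\frac r{\sqrt{m+1}})\big)$ | $\tilde\Omega\big(\frac{dr}{\delta}(1+\frac r{\sqrt{m+1}})\big)$ |

*Table I. Number of copies for infidelity $\delta$ and rank at most $r$.*

Joint measurements save a factor of about $r$ in the tomography of a rank-$r$ state, but they require quantum information to be stored while more copies are prepared. How much of the saving survives when storage is limited?

Let $n(d,r,\delta,m)$ be the least number of copies from which a protocol with $m$ qubits of memory learns every state on $\mathbb C^d$ of rank at most $r$ to infidelity $\delta$, with probability at least $2/3$.

**Theorem 1.** *There are absolute constants $c,C,\delta_0>0$ such that, for all $d\ge2$, $1\le r\le d$, $m\ge0$ and $0<\delta\le\delta_0$,*
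$$
c\,\frac{dr}{\delta}\left(1+\frac{r}{(\sqrt m+\ln d)\ln^3 d}\right)\ \le\ n(d,r,\delta,m)\ \le\ C\,\frac{dr}{\delta}\left(1+\frac{r}{\sqrt{1+m/(\ln d\,\ln(r/\delta))}}\right).
$$

The main difficulty is the lower bound for $r\ll d$. Nearly all parameters then describe the support of the state. One cannot regularize the problem by adding white noise, because that breaks the rank promise. Our proof never differentiates with respect to the support. We let the state diffuse inside its support until half of its eigenvalues are negligible, and show that a small memory makes the likelihood of the observed data decay slowly along the way. Half of the support therefore explains the data almost as well as all of it. A symmetry argument then shows that the data say little about either half.

*Notation.* The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $\ln(d/\delta)$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. Relative entropy $D(\cdot\|\cdot)$ is in nats, and its second argument need not be normalized. For $X\ge0$ we put $\bar X=X/\operatorname{tr}X$.

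## I. Accuracy measures and memory

For $X,Y\ge0$ let $F(X,Y)=\|\sqrt X\sqrt Y\|_1$, and define the Bures metric by $B^2=\operatorname{tr}X+\operatorname{tr}Y-2F$. For states, the infidelity is $1-F=B^2/2$. Equivalently, $B$ is the minimum of $\|U-V\|_2$ over $UU^\dagger=X$ and $VV^\dagger=Y$. Hence $B$ does not increase under compression to a subspace, and
$$\|X-Y\|_1\le B\,(2\sqrt{\operatorname{tr}Y}+B).\tag{1}$$

For $Y>0$ with eigenvalues $y_a$, and Hermitian $X$ written in the eigenbasis of $Y$, put
$$\|X\|_Y^2=\max_{H=H^\dagger}\big(2\operatorname{tr}HX-\operatorname{tr}YH^2\big)=\sum_{a,b}\frac{2|X_{ab}|^2}{y_a+y_b}.$$
This norm decreases as $Y$ increases. We use the standard inequality (see [7])
$$B(X,Y)\le\|X-Y\|_Y.\tag{2}$$
To verify it, take a basis in which the diagonals $x,y$ satisfy $F=\sum\sqrt{x_iy_i}$. Then $B^2\le\sum(x_i-y_i)^2/y_i$, and this value is attained in the maximum above by a diagonal $H$.

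An *$m$-qubit protocol* acts at each step on its memory $\mathbb C^{2^m}$ and one fresh copy, by an arbitrary instrument whose quantum output is the memory. The instrument may depend on all earlier outcomes. Classical storage, randomness, and workspace within a step are free. This is the model of [11]. We write sums over outcomes; for continuous outcomes they are integrals of densities.

For lower bounds we may record the index of every Kraus operator, start the memory in a pure state, and measure it in a basis at the end. Each transcript $y$ then has a rank-one effect $|\psi_y\rangle\langle\psi_y|$. If $x$ is the transcript of the first $j$ steps, then
$$\sum_{y\text{ extends }x}|\psi_y\rangle\langle\psi_y|=E_x\otimes I,\qquad \operatorname{rank}E_x\le2^m,\qquad\sum_xE_x=I.\tag{3}$$
Here $E_x=V_x^\dagger V_x$, where $V_x$ is the composite Kraus operator from the first $j$ copies into the memory.

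## II. Previous results

Haah et al. [1] gave the upper bound $O((dr/\delta)\ln(d/\delta))$, a nearly matching lower bound, and a stronger lower bound for nonadaptive product measurements. O'Donnell and Wright [2] independently obtained $O(dr/\epsilon^2)$ for trace distance $\epsilon$. The logarithms were later removed from the lower bound [3] and the upper bound [4, 5]. We use one of these results: for $d\ge2$, $1\le r\le d$ and sufficiently small $\delta$, every measurement needs
$$\Omega(dr/\delta)\text{ copies}.\tag{4}$$
It also follows from [10, Theorem 1.1] with unrestricted block size, since trace distance is at most $\sqrt{2(1-F)}$.

Adaptive single-copy measurements achieve $\tilde O(dr^2/\delta)$ [6, 7]. Chen, Li and Liu [8] studied protocols that measure $t$ fresh copies at once and keep nothing quantum between blocks. The trace-distance complexity in that model is $\Theta((dr/\epsilon^2)\max\{1,r/\sqrt t\})$. For $r=d$ this follows from [4] and the lower bound of Keskin, Luo, Majid and Radzihovsky [9]. For all $r$ it is due to Nayak and Zhou [10].

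These are the closest results to ours, and within their model they are sharper by logarithmic factors. Their lower bounds add Fisher information over blocks, which requires the quantum memory to be emptied after each block.

Lower bounds for persistent memory were posed as an open problem in [8], even for a memory of two copies. Such bounds have been developed for other tasks, notably the estimation of Pauli observables [11, 12]. On the algorithmic side, streaming Schur sampling [13] stores an irreducible representation of the unitary group, which takes $O(dr\ln n)$ qubits.

Our algorithm combines the scale-by-scale approach of [6, 7] with a Gaussian joint measurement of the kind used in [10]. That measurement is closely related to the pretty good measurement of [1] and to the estimators of [5]. In the lower bound, the reduction from infidelity $\delta$ to constant accuracy follows [1], and the sum of one-copy marginals in Sec. VI A appears in [8, 9].

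## III. Review of Schur–Weyl duality

Let $\Pi_\lambda$ be the projector onto the component of $(\mathbb C^d)^{\otimes t}$ with Young diagram $\lambda$. It commutes with permutations and with every $X^{\otimes t}$. Write $\ell(\lambda)$ for the number of rows, and call $\max\{\lambda_1,\ell(\lambda)\}$ the *extent* of $\lambda$. We need four standard facts [2, 14].

**(a)** On the range of $\Pi_\lambda$, we have $\sum_i|v\rangle\langle v|_i\le\lambda_1$ for every unit vector $v$.

**(b)** When two groups of copies are joined, every resulting diagram has extent at most the sum of the two extents. This follows from the Littlewood–Richardson rule.

**(c)** Let $(i\,j)$ swap copies $i$ and $j$. The Jucys–Murphy operators $X_j=\sum_{i<j}(i\,j)$ commute. On the range of $\Pi_\lambda$ their eigenvalues are contents of boxes of $\lambda$, so they are bounded in modulus by the extent.

**(d)** On $\rho^{\otimes t}$, the diagram is distributed as the RSK shape of a random word whose letter probabilities are the eigenvalues of $\rho$. A union bound over monotone subsequences gives, for integers $u\ge1$,
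$$\Pr[\ell(\lambda)\ge u]\le\frac{t^u}{u!^2},\qquad\Pr[\lambda_1\ge u]\le\frac{(2t)^u}{u!^2}.\tag{5}$$
The first bound holds for every state. The second holds when $\rho$ is maximally mixed of rank at least $u$.

For a set $A$ of copies, let $\Gamma_A$ be the sum of all transpositions within $A$. For the first $t$ copies this is $\Gamma_t=X_1+\dots+X_t$.

## IV. Bound on sums of transpositions

**Lemma 2.** *Let $\rho$ be a state on $\mathbb C^k$. Let $\omega$ be a state on $(\mathbb C^k)^{\otimes t}$ supported on diagrams of extent at most $\Lambda$, where $\Lambda\le k$. Then*
$$|\operatorname{tr}\omega\Gamma_t|\le\Lambda\,D(\omega\|\rho^{\otimes t})+2k\|\rho\|\,t^2/\Lambda.$$

*Proof.* Let $\theta=\pm1/\Lambda$, and let $Q_j$ project onto the joint eigenspaces where $|X_1|,\dots,|X_j|\le\Lambda$. The polynomial $1+x+x^2$ is positive everywhere and is at least $e^x$ on $[-1,1]$. Therefore
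$$Q_je^{\theta\Gamma_j}\le Q_{j-1}e^{\theta\Gamma_{j-1}}(1+\theta X_j+\theta^2X_j^2).$$

We trace out copy $j$ against $\rho$. The linear term gives $\operatorname{tr}_j(\rho_jX_j)=\sum_{i<j}\rho_i$, which has norm at most $(j-1)\|\rho\|$. For the quadratic term,
$$\operatorname{tr}_j(\rho_jX_j^2)\le\|\rho\|\operatorname{tr}_jX_j^2=\|\rho\|\big(k(j-1)+2\Gamma_{j-1}\big).$$
The right side is at most $3k\|\rho\|(j-1)$ on the range of $Q_{j-1}$.

The operator $Q_{j-1}e^{\theta\Gamma_{j-1}}\rho^{\otimes(j-1)}$ is positive and supported on that range. So step $j$ multiplies its trace by at most $\exp(4k\|\rho\|(j-1)/\Lambda^2)$, and
$$\operatorname{tr}\big(Q_te^{\theta\Gamma_t}\rho^{\otimes t}\big)\le\exp(2k\|\rho\|t^2/\Lambda^2).$$

By (c), $\omega$ is supported on the range of $Q_t$. Measure all the $X_j$. Data processing and the classical Gibbs variational inequality give
$$\theta\operatorname{tr}\omega\Gamma_t\le D(\omega\|\rho^{\otimes t})+2k\|\rho\|t^2/\Lambda^2.\qquad\square$$

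## V. Tomography

This section proves the upper bound in Theorem 1. Let $\rho$ have rank at most $r$, and set
$$J=\Big\lceil\log_2\frac{200r}{\delta}\Big\rceil,\qquad t=\min\Big\{r^2,\ 1+\Big\lfloor\frac{m}{(J+1)\log_2d}\Big\rfloor\Big\},\qquad\kappa=\frac r{\sqrt t}\ge1.$$
The memory can hold $J+1$ queues of $t-1$ copies each. We will use $O(\kappa dr/\delta)$ copies, which is the claimed bound.

**Lemma 3.** *Let $R$ be a contraction, let $A=R\rho R^\dagger$ satisfy $\|A\|\le u$, and let $N\ge r/u$. Pass $N$ copies through a filter with Kraus operator $R$. From the accepted copies, using one queue, one can produce a Hermitian matrix $W$ such that*
$$\mathbb E\,e^{\operatorname{tr}H(W-NA)}\le e^{22Nu\kappa\operatorname{tr}H^2}\quad\text{for all Hermitian $H$ with }\|H\|_2\le\tfrac12.$$

*Proof.* Collect accepted copies into batches of $t$; the last batch may be smaller. On a batch of $t'$ copies, measure $\lambda$ and put $\ell=\ell(\lambda)$. Let $\gamma$ be the standard complex Gaussian measure on $d\times\ell$ matrices. By Schur's lemma,
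$$\int\Pi_\lambda(GG^\dagger)^{\otimes t'}d\gamma(G)=a_\lambda\Pi_\lambda,$$
and $a_\lambda>0$ because $G$ has rank $\ell$ almost surely. Measure the POVM $a_\lambda^{-1}\Pi_\lambda(GG^\dagger)^{\otimes t'}d\gamma(G)$ and record $GG^\dagger-\ell I$. Let $W$ be the sum of the records.

Write $h=\operatorname{tr}H^2$ and $\varphi=-\ln\det(I-H)-\operatorname{tr}H$, so that $0\le\varphi\le h$. Let $S=(I-H)^{-1/2}\bar A(I-H)^{-1/2}$. The substitution $G=(I-H)^{-1/2}G'$ gives
$$\mathbb E\,e^{\operatorname{tr}H(GG^\dagger-\ell I)}=(\operatorname{tr}S)^{t'}\sum_\lambda e^{\varphi\ell(\lambda)}\operatorname{tr}\Pi_\lambda\bar S^{\otimes t'}\le(\operatorname{tr}S)^{t'}e^{4h\sqrt t}.$$
For the inequality, (5) gives $\mathbb Ee^{\ell}\le\sum_v(et)^v/v!^2\le e^{4\sqrt t}$ in every state, and Jensen's inequality applies since $\varphi\le1$.

The number $N'$ of accepted copies is binomial with parameters $N$ and $\operatorname{tr}A$. There are at most $1+N'/t$ batches. Hence
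$$\mathbb Ee^{\operatorname{tr}HW}\le e^{4h\sqrt t}\Big[1-\operatorname{tr}A+e^{4h/\sqrt t}\operatorname{tr}A(I-H)^{-1}\Big]^N.$$
We have $(I-H)^{-1}\le I+H+2H^2\le2I$ and $\operatorname{tr}A\le ru$. So the bracket is at most $1+\operatorname{tr}AH+18u\kappa h$. Finally, $\sqrt t\le r\le Nu$. $\square$

Expanding at $H=0$ shows that, in any fixed basis,
$$\mathbb E\,|W_{ab}/N-A_{ab}|^2=O(u\kappa/N).\tag{6}$$
A Chernoff bound with rank-one $H$, taken over a $1/4$-net of the unit sphere, gives
$$\Pr\big[\|W/N-A\|>u/16\big]\le2\cdot9^{2d}e^{-\Omega(Nu/\kappa)}.\tag{7}$$

### A. A coarse estimate

For $\mu=1,\frac12,\dots,2^{-J}$ in turn, we find a matrix $\Sigma$ with
$$\tfrac12(\rho+\mu I)\le\Sigma\le2(\rho+\mu I).\tag{8}$$
For $\mu=1$ take $\Sigma=I$.

Suppose (8) holds for $\mu=2^{-j}$. Then $R=(\mu/2)^{1/2}\Sigma^{-1/2}$ is a contraction and $R\rho R\le\mu I$. Apply Lemma 3 with $u=\mu$ and $N$ a large constant multiple of $\kappa(d+J-j)2^j$. Put $\tilde\rho=R^{-1}WR^{-1}/N$. Outside the event in (7),
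$$\pm(\tilde\rho-\rho)\le\Sigma/8\le\tfrac12(\rho+\tfrac\mu2I).$$
Thus $\tilde\rho+\frac\mu2I$ satisfies (8) for $\mu/2$.

The failure probabilities decay geometrically in $J-j$ and sum to at most $1/10$. The total cost is $O(\kappa d2^J)$. If a failure ever makes a filter invalid, the protocol stops with an arbitrary output.

### B. A fine estimate

Now let $\mu=2^{-J}$ and assume (8). Work in the eigenbasis of $\Sigma$, whose eigenvalues satisfy $4\ge s_1\ge\dots\ge s_d\ge\mu/2$. For $j=0,\dots,J$ define nonnegative diagonal filters by
$$(R_j)_{aa}^2=\frac{2^{-j}}{4s_a}\,\mathbf 1[2^{-j}\le2s_a].$$
They satisfy $\sum_jR_j^2\le I$ and $R_j\rho R_j\le2^{-j}I$. They can therefore be applied as a single instrument, with outcome $j$ sending the copy to queue $j$. Run Lemma 3 in all queues at once, with $N$ a large constant multiple of $\kappa d/\mu$, and call the outputs $W_j$.

For $a\le b$, take the least $j$ with $2^{-j}\le2s_b$. Then $2^{-j}\ge s_b/4$. Define a Hermitian matrix $Y$ by
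$$Y_{ab}=\frac{(W_j)_{ab}}{N(R_j)_{aa}(R_j)_{bb}}.$$
By (6), $\mathbb E|Y_{ab}-\rho_{ab}|^2=O(\kappa s_a/N)$.

Let $|X|_*^2$ be the part of the sum defining $\|X\|_\Sigma^2$ with $\min\{a,b\}\le r$. It has at most $2dr$ terms, so $\mathbb E|Y-\rho|_*^2=O(\kappa dr/N)$. With probability at least $9/10$, therefore, $|Y-\rho|_*^2\le r\mu$.

Output a state $\hat\rho$ that minimizes $|Y-\hat\rho|_*$ subject to $\operatorname{rank}\hat\rho\le r$ and $\hat\rho\le2\Sigma$. The true state is feasible, so $|\hat\rho-\rho|_*^2\le4r\mu$.

On the remaining block $a,b>r$, (8) gives $s_a\le2\mu$. Each of the two states thus has Frobenius norm at most $4\mu\sqrt r$ on this block, and the block contributes at most $128r\mu$. It follows that
$$\|\hat\rho-\rho\|^2_{\rho+\mu I}\le2\|\hat\rho-\rho\|_\Sigma^2\le264\,r\mu.$$

Let $V$ project onto the span of the two supports. Adding $\mu V$ moves either state by at most $\sqrt{2r\mu}$ in the Bures metric. Also $B(\hat\rho+\mu V,\rho+\mu V)=B(\hat\rho+\mu I,\rho+\mu I)$. By (2),
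$$B(\hat\rho,\rho)\le2\sqrt{2r\mu}+\sqrt{264r\mu}\le20\sqrt{r\mu}.$$
So the infidelity is at most $200r\mu\le\delta$ with probability at least $4/5$. The two stages use $O(\kappa d/\mu)=O(\kappa dr/\delta)$ copies.

## VI. Lower bound

The lower bound reduces to a statement about learning a projector to constant accuracy.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $L=\lceil\ln d\rceil$ and $b=L+\lceil\sqrt m\rceil$, and let $k$ be even with $C_0L^2b\le k\le d/2$. Suppose that, for every rank-$k$ projector $P$ on $\mathbb C^d$, an $m$-qubit protocol given $n$ copies of $P/k$ outputs a matrix $\hat P$ with $\|\hat P-P\|_1\le k/4$, with probability at least $1/2$. Then*
$$n=\Omega\big(dk^2/(L^3b)\big).$$

*Proof of the lower bound in Theorem 1.* Take $k=2\lfloor(r-1)/4\rfloor$, and define $L,b$ for dimension $d-1$. If $r$ is bounded by a constant, or if $k<C_0L^2b$, the claim follows from (4). Otherwise put $p=200\delta$ and consider the states
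$$\rho_P=(1-p)|0\rangle\langle0|\ \oplus\ pP/k,$$
where $P$ is a rank-$k$ projector on $\mathbb C^{d-1}$. Their rank is at most $r$.

Suppose $1-F(\hat\rho,\rho_P)\le\delta$, and let $A$ be the compression of $\hat\rho$ to $\mathbb C^{d-1}$. Then $B(A/p,P/k)\le\sqrt{2\delta/p}=1/10$. By (1), $\hat P=kA/p$ satisfies $\|\hat P-P\|_1\le k/4$.

A copy of $\rho_P$ can be simulated, with no extra quantum memory, by tossing a coin and using a copy of $P/k$ with probability $p$. By Markov's inequality, $\lceil6pn\rceil$ copies of $P/k$ suffice to simulate $n$ copies, except with probability $1/6$. Lemma 4 therefore gives $\lceil1200\,\delta n\rceil=\Omega(dk^2/(L^3b))$. Together with (4), this is the claimed bound. $\square$

The rest of this section proves Lemma 4.

### A. One window

Divide the stream into *cells* of $b^2$ consecutive copies. Call a cell *regular* if its diagram has extent at most $8b$. Let $\Pi$ be the projector onto the subspace where all cells under consideration are regular. It is a tensor product over cells and commutes with tensor powers. By (b), a union of regular cells containing $t$ copies has extent at most $8t/b$.

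Consider an $m$-qubit protocol on a *window* of $w=2^hb^2$ copies of $\mathbb C^k$, where $8w/b\le k$. Assume it is refined as in (3). For $\rho>0$ define
$$v_y=(\sqrt\rho)^{\otimes w}\Pi\psi_y,\qquad p_\rho(y)=\|v_y\|^2,\qquad\tau_y=|v_y\rangle\langle v_y|/p_\rho(y).$$
For a set $A$ of copies, let $\tau_y^A$ be the marginal on $A$, and let $M_A=\sum_{i\in A}\tau_y^{\{i\}}$, a $k\times k$ matrix. Put
$$\Delta_A=\tfrac12\operatorname{tr}M_A^2-\operatorname{tr}\tau_y\Gamma_A.$$
We drop the subscript when $A$ is the whole window. The quantity $\Delta$ will be the rate at which the log-likelihood decays. We must bound its mean even when $y$ is not drawn from $p_\rho$.

**Lemma 5.** *Let $\rho>0$ be a state, let $\nu$ be any distribution on transcripts, and suppose $K=D(\nu\|p_\rho)$ is finite. Then*
$$\mathbb E_\nu\Delta\le(h+1)\,w\,\big(24K/b+17bk\|\rho\|\big).$$

*Proof.* We have $\sum_yp_\rho(y)\tau_y\le\rho^{\otimes w}$. So $K\ge0$, and by data processing the state $\omega=\mathbb E_\nu\tau_y$ satisfies
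$$D(\omega\|\rho^{\otimes w})\le K.\tag{9}$$

Cut the window at a cell boundary into a past $U$ and a future $V$. Let $\omega'=\mathbb E_\nu[\tau_y^U\otimes\tau_y^V]$. We claim that
$$D(\omega'\|\rho^{\otimes w})\le2K+2m\ln2.\tag{10}$$

Let $x$ be the transcript up to the cut. By (3),
$$\sum_{y\text{ extends }x}p_\rho(y)\tau_y=S_x\otimes\Pi_V\rho^{\otimes V},$$
where $S_x\ge0$, $\operatorname{rank}S_x\le2^m$ and $\sum_x\operatorname{tr}S_x\le1$. Let $\omega'_x=\mathbb E_\nu[\tau_y^U\otimes\tau_y^V\mid x]$. Its marginal on $U$ is supported on the range of $S_x$. Hence its mutual information between $U$ and $V$ is at most $2m\ln2$. For its marginal on $V$, data processing gives
$$\mathbb E_xD\big((\omega'_x)^V\big\|\rho^{\otimes V}\big)\le\mathbb E_\nu\ln\frac{\nu(y|x)\operatorname{tr}S_x}{p_\rho(y)}=K-\mathbb E_\nu\ln\frac{\nu(x)}{\operatorname{tr}S_x}\le K.$$
Adding these two bounds and using joint convexity,
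$$D(\omega'\|\omega^U\otimes\rho^{\otimes V})\le\mathbb E_xD\big(\omega'_x\big\|(\omega'_x)^U\otimes\rho^{\otimes V}\big)\le2m\ln2+K.$$
Adding $D(\omega^U\|\rho^{\otimes U})\le K$ proves (10).

Now bisect the window repeatedly, down to single cells. Suppose an interval of $t$ copies is split into halves $A$ and $A'$. The identity $\operatorname{tr}[(X\otimes Y)(1\,2)]=\operatorname{tr}XY$ gives
$$\Delta_{AA'}-\Delta_A-\Delta_{A'}=\operatorname{tr}\big[(\tau_y^A\otimes\tau_y^{A'}-\tau_y^{AA'})\Gamma_{AA'}\big].$$
After averaging over $\nu$, the two states on the right become marginals of $\omega'$ and $\omega$, for the cut between $A$ and $A'$. Both are supported on regular cells. Apply Lemma 2 to each with $\Lambda=8t/b$, using (9), (10) and $m\le b^2$. The average is at most
$$\frac{8t}b(3K+2b^2)+\tfrac12tbk\|\rho\|\le t\big(24K/b+17bk\|\rho\|\big),$$
because $k\|\rho\|\ge1$.

The lengths $t$ sum to $w$ on each of the $h$ levels. For a single cell $A$, facts (a) and (c) give $\operatorname{tr}M_A^2\le8b^3$ and $|\operatorname{tr}\tau_y\Gamma_A|\le8b^3$. So the cells together contribute at most $12bw$. $\square$

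### B. Diffusion inside the support

We use a Brownian motion on positive matrices (compare [15]). Let $H_s$ be Brownian motion on $k\times k$ Hermitian matrices, normalized by $dH\otimes dH=(1\,2)\,ds$. Let
$$d\rho_s=\sqrt{\rho_s}\,dH_s\sqrt{\rho_s},\qquad\rho_0=I/k.\tag{11}$$

To construct this process, solve the linear equation $dg=g(\frac12dH'-\frac k8ds)$ with $g_0=I/\sqrt k$, and put $\rho_s=g_sg_s^\dagger$. Then $d\rho=g\,dH'g^\dagger$, and the unitary polar factor of $g$ can be absorbed into the Brownian motion. Thus $\rho_s>0$ at all times and all its moments are finite. Its law is invariant under unitary conjugation.

Itô's formula gives $dp_{\rho_s}(y)/p_{\rho_s}(y)=\operatorname{tr}M\,dH+\operatorname{tr}\tau_y\Gamma\,ds$. Therefore
$$d\ln p_{\rho_s}(y)=\operatorname{tr}M\,dH-\Delta\,ds.\tag{12}$$
Here $M$ and $\Delta$ are bounded, and they depend on $\rho_s$ only through $\bar\rho_s$.

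**Lemma 6.** *Let $k$ be even, let $1\le q\le k$ be an integer, and let $0\le s\le1/q$. Let $\xi_s$ be the $(k/2+1)$-th largest eigenvalue of $\rho_s$. Then*
$$\mathbb E\operatorname{tr}\rho_s=1,\qquad\mathbb E\|\bar\rho_s\|\le30/q,\qquad\mathbb E\,\xi_s\le e^{-sk/4}.$$

*Proof.* By Itô's formula, $\mathbb E\rho_s^{\otimes j}=k^{-j}e^{s\Gamma_j}$. The case $j=1$ gives the first claim.

On the symmetric subspace of $q$ copies, $\Gamma_q=\binom q2$. Hence
$$\mathbb E\|\rho_s\|^q\le e^{s\binom q2}\binom{k+q-1}{q}k^{-q}\le(9/q)^q.$$
The case $j=2$ gives $\operatorname{Var}(\operatorname{tr}\rho_s)=\cosh s+k^{-1}\sinh s-1\le3/q^2$. By Chebyshev's inequality,
$$\mathbb E\|\bar\rho_s\|\le2\,\mathbb E\|\rho_s\|+\Pr[\operatorname{tr}\rho_s<\tfrac12]\le30/q.$$

On the antisymmetric subspace of $j=k/2+1$ copies, $\Gamma_j=-\binom j2$. So $\mathbb E\xi_s^j\le e^{-s\binom j2}\binom kjk^{-j}$, and Jensen's inequality gives the last claim. $\square$

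### C. Proof of Lemma 4

We may assume $n\le d^3$. Let $q=\lfloor k/(20L)\rfloor$. Choose $w=2^hb^2$ with
$$\frac{qb}{96L}<w\le\frac{qb}{48L}.$$
This is possible once $C_0\ge2000$. We then have $8w/b\le k$ and $h+1\le2L$. Append ignored copies so that their total number $n_1$ is a multiple of $w$, with $n_1\le n+w\le2d^3$.

**Step 1: regular cells and separate windows.** On input $P/k$, all cells are regular with a probability $\pi_0$ that does not depend on $P$. By (5) with $u=8b$,
$$1-\pi_0\le2n_1e^{-8b}\le1/6.$$
Since $\Pi$ commutes with the input, the distribution of the transcript is a mixture that gives weight $\pi_0$ to
$$\nu_P(y)=\langle\psi_y|\Pi(P/k)^{\otimes n_1}|\psi_y\rangle/\pi_0.$$
Under $\nu_P$ the protocol succeeds with probability at least $1/3$.

Consider also the protocol that measures the memory in a fixed basis between consecutive windows and otherwise proceeds as before. Write $z$ for the additional outcomes. Its effect vectors $\psi_{y,z}$ are tensor products over windows, and $\psi_y=\sum_z\psi_{y,z}$. For $X\ge0$ on $\mathbb C^d$, put
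$$\mathsf p_X(y,z)=\langle\psi_{y,z}|\Pi X^{\otimes n_1}|\psi_{y,z}\rangle.$$
This is monotone in $X$, and its total mass is at most $(\operatorname{tr}X)^{n_1}$.

Extend $\nu_P$ to pairs $(y,z)$ by drawing $z$ with probability proportional to $\mathsf p_{P/k}(y,z)$. There are at most $2^{mn_1/w}$ values of $z$, so Cauchy–Schwarz gives
$$\nu_P(y,z)\le2^{mn_1/w}\,\mathsf p_{P/k}(y,z)/\pi_0.\tag{13}$$

**Step 2: slow decay of the likelihood.** Fix $P$. Run (11) on the range of $P$, independently of $(y,z)\sim\nu_P$, and define
$$K(s)=\mathbb E\,D(\nu_P\|\mathsf p_{\rho_s}).$$
By (13), $K(0)\le1+b^2n_1/w=O(1+L^2bn_1/k)$. Since $\mathbb E\ln\operatorname{tr}\rho_s\le0$, we also have
$$\mathbb E\,D(\nu_P\|\mathsf p_{\bar\rho_s})\le K(s).\tag{14}$$

The likelihood $\mathsf p_{\rho_s}(y,z)$ is a product of window likelihoods. Given the earlier outcomes, each factor has the form studied in Sec. VI A, for the protocol restricted to the range of $P$. By (12), $K'(s)$ is the expected sum of $\Delta$ over the windows.

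Apply Lemma 5 to each window, with the state $\bar\rho_s$ and the conditional law of that window's outcomes under $\nu_P$. By the chain rule, the expected relative entropies of the windows sum to $D(\nu_P\|\mathsf p_{\bar\rho_s})$. Using (14) and Lemma 6, we get, for $s\le1/q$,
$$K'(s)\le2L\Big(\frac{24w}bK(s)+17bkn_1\cdot\frac{30}q\Big)\le qK(s)+O(L^2bn_1).$$
Grönwall's inequality now yields, uniformly in $P$,
$$K(1/q)=O(1+L^3bn_1/k).\tag{15}$$

**Step 3: discarding half of the support.** Let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb C^d$. Let $P$ project onto their span, so that $P$ is Haar distributed, and draw $\mathcal Y=(y,z)$ from $\nu_P$. The mutual information $I(P;\mathcal Y)$ is finite, by (13) and the bound $\mathsf p_{P/k}\le\mathsf p_{I/k}$.

The two halves of the list $g_1,\dots,g_k$ are independent. Their mutual informations with $\mathcal Y$ therefore sum to at most $I(P;\mathcal Y)$. They are equal by symmetry, so
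$$I(g_1,\dots,g_{k/2};\mathcal Y)\le\tfrac12I(P;\mathcal Y).\tag{16}$$

Let $e_1,\dots,e_k$ be the Gram–Schmidt basis of the $g_i$. Given $P$, it is a Haar-random basis of the range of $P$. Independently of everything else, draw $x_1\ge\dots\ge x_k$ from the law of the spectrum of $\rho_{1/q}$. By unitary invariance, given $P$, the matrix $\sum_ix_i|e_i\rangle\langle e_i|$ has the law of $\rho_{1/q}$ in Step 2. It is bounded above by
$$\sigma=\sum_{i\le k/2}x_i|e_i\rangle\langle e_i|+x_{k/2+1}I_d.$$
Lemma 6 gives $\mathbb E\operatorname{tr}\sigma\le1+de^{-k/(4q)}\le1+d^{-4}$.

The matrix $\sigma$ depends only on $g_1,\dots,g_{k/2}$ and on independent randomness. So (16) gives $I(\sigma;\mathcal Y)\le\frac12I(P;\mathcal Y)$. Also $\sigma$ and $\mathcal Y$ are independent given $P$, which gives $I(P;\mathcal Y)=I(\sigma;\mathcal Y)+I(P;\mathcal Y|\sigma)$.

We bound the last term using the subprobability distribution $\mathsf p_{\bar\sigma}$ as a reference:
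$$
\tfrac12I(P;\mathcal Y)\le I(P;\mathcal Y|\sigma)\le\mathbb E\,D(\nu_P\|\mathsf p_{\bar\sigma})\le\mathbb E_PK(1/q)+n_1\,\mathbb E\ln\operatorname{tr}\sigma.
$$
The last step uses the monotonicity of $\mathsf p_X$. Since $n_1d^{-4}\le1$, (15) implies
$$I(P;\mathcal Y)=O(1+L^3bn_1/k).\tag{17}$$

**Step 4: the information needed for success.** We use [16, Lemma III.5], which is also proved in [1]. For a Haar-random projector $P$ of rank $k$ and a fixed projector $Q$ of rank $k'$,
$$\Pr[\operatorname{tr}PQ\le kk'/(2d)]\le e^{-kk'/8}.$$

Suppose a trace-norm ball of radius $k/4$ contains a rank-$k$ projector $P_0$. Every rank-$k$ projector $P$ in the ball satisfies
$$2\operatorname{tr}P(I-P_0)=\operatorname{tr}(P-P_0)(I-2P_0)\le\|P-P_0\|_1\le k/2.$$
Taking $Q=I-P_0$ and using $k\le d/2$, we see that the ball has Haar measure at most $e^{-dk/16}$.

Success thus has probability at least $1/3$ under the joint law of $(P,\mathcal Y)$, and at most $e^{-dk/16}$ under the product of the marginals. Data processing gives
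$$I(P;\mathcal Y)\ge dk/48-\ln2.$$

Comparing this with (17), we obtain $dk=O(1+L^3b(n+w)/k)$, with a constant independent of $C_0$. The padding term is $L^3bw/k\le Lb^2\le k^2/C_0^2$. For large $C_0$, it and the additive constant can be absorbed into the left side. Hence $n=\Omega(dk^2/(L^3b))$. $\square$

## VII. Discussion

Theorem 1 shows that the memory needed for sample-optimal tomography in fidelity is set by the rank, and that the dimension enters only through logarithms. A memory of $O(r^2\ln d\,\ln(r/\delta))$ qubits achieves $O(dr/\delta)$ copies, with no logarithmic loss in the number of copies. When $r\gg\ln^4d$, any protocol using $O(dr/\delta)$ copies needs $\Omega(r^2/\ln^6d)$ qubits. Below this threshold, the strategy of Sec. V, which only stores filtered copies and measures them in batches, is optimal up to logarithmic factors.

We have not determined the correct powers of the logarithms, and we make no claim about gate complexity. For trace distance $\epsilon$, the reduction in Sec. VI with $p=8\epsilon$ gives the lower bound $\tilde\Omega(dr^2/(\epsilon\sqrt{m+1}))$. Together with the unrestricted bound, this settles small constant $\epsilon$ up to logarithms. It does not settle the tradeoff in trace distance as $\epsilon\to0$.
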